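# Closure of Trajectories without Convexity Conditions for Volterra Control Systems: The Critical Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

For a linear Volterra equation whose kernel is continuous and equals the identity on the diagonal, Fatou's lemma in several dimensions recovers the end point of a limit of trajectories by an ordinary control. We ask whether the *entire* limit trajectory can be recovered. If the kernel is Hölder continuous of order greater than 1/2, the trajectories generated by compact, integrably bounded velocity sets form a closed set only if almost all these sets are convex. For $0<\gamma<\sigma<1/2$, however, every Lipschitz kernel has arbitrarily small $\gamma$-Hölder perturbations for which a Fatou lemma for entire trajectories holds. It holds for arbitrary uniformly integrable data in dimension one, and for countably many $\sigma$-Hölder velocities in any dimension. For these kernels we obtain existence without convexity for nonlinear problems with state constraints, provided that either the state is scalar, or the control set is finite and the dynamics are locally Lipschitz. In dimension two or more, no kernel works for all continuous velocities. The exponent 1/2 itself is left open.

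## 1. Introduction

Let $T\equiv[0,1]$ carry Lebesgue measure. Our starting point is the following result.

**Fatou Lemma** (see Balder [1]). *Let $\{\bar f_k\}\subset\mathscr L_1(T;\mathbb R^{\bar n})$ have uniformly integrable negative parts and convergent integrals. Then some integrable $\bar f_*$ has the properties that $\bar f_*(t)$ is a limit point of $\{\bar f_k(t)\}$ a.e. and $\int_T\bar f_*\le\lim_k\int_T\bar f_k$.*

Put $\Delta\equiv\{(t,\tau):0\le\tau\le t\le1\}$. By a *kernel* we mean a continuous $b:\Delta\to\mathbb R^{n\times n}$ with $b(t,t)=I$, extended by zero off $\Delta$. We write
$$V_bf(t)\equiv\int_0^t b(t,\tau)f(\tau)\,d\tau .$$
In [1] the lemma gives existence without convexity for the system $y=V_b\,c(\cdot,u(\cdot))$, together with singular components $\bar y$, for which only an inequality survives in the limit. (A linear feedback term is also allowed there. It acts on the trajectories by a homeomorphism, so we omit it.) As in the earlier work of Neustadt [14], the conclusion concerns end points only.

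For differential equations this restriction cannot be removed, because $y$ determines $\dot y$. But the kernels of [1] are merely continuous, and then $y=V_bf$ cannot be differentiated. This suggests a question: *is there a kernel for which the limit of a sequence of trajectories is always a trajectory, with no convexity condition?* For such a kernel the Bolza problem
$$\text{minimize }\int_T y^2\,dt,\qquad y=V_bu,\quad u(t)\in\{-1,1\},\tag{1.1}$$
would have a solution.

We show that such kernels exist for $n=1$, even arbitrarily close to $b\equiv1$, and that they can be Hölder continuous of any order below $1/2$ (Theorem 2.2). They cannot be Hölder continuous of any order above $1/2$ (Theorem 2.4). For $n\ge2$ the same threshold governs systems with countably many velocities that are Hölder continuous of a slightly higher order (Theorems 2.2 and 2.4). No kernel serves for all continuous velocities when $n\ge 2$ (Theorem 2.6).

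We use the following known results.

**(A)** (Bourgain [4].) For $p>2$ there is a constant $C_p$ such that any $M$ orthogonal functions bounded by $1$ on a probability space include at least $M^{2/p}$ functions $\varphi_i$ with $\|\sum c_i\varphi_i\|_p\le C_p(\sum c_i^2)^{1/2}$ for all real $c_i$.

**(B)** (Burkholder [6], combined with Minkowski's inequality.) Martingale differences $f_q$ satisfy $\|\sum f_q\|_p\le C_p(\sum\|f_q\|_p^2)^{1/2}$ for $2\le p<\infty$.

**(C)** (Young measures; see [3].) If $\{\phi_k\}$ is bounded in $\mathscr L_1(T;\mathbb R^d)$, there are a subsequence and a measurable family of probability measures $\kappa_t$, carried a.e. by the set of limit points of $\{\phi_k(t)\}$, such that along the subsequence
$$\liminf_k\int_T\ell(t,\phi_k(t))\,dt\ge\int_T\int\ell(t,x)\,\kappa_t(dx)\,dt .$$
Here $\ell$ is any jointly measurable function, lower semicontinuous in $x$, for which $\{\ell^-(\cdot,\phi_k(\cdot))\}$ is uniformly integrable.

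**(D)** (See [7].) A multifunction from $T$ into a Polish space with nonempty values and measurable graph has a measurable selection. If $\Gamma$ is measurable and integrably bounded, with nonempty compact values in $\mathbb R^n$, its set of measurable selections $\operatorname{Sel}\Gamma$ is weakly dense in the weakly compact subset $\operatorname{Sel}\operatorname{co}\Gamma$ of $L_1$.

As for notation, $\mathscr C^\gamma$ denotes a Hölder space and $\|\cdot\|_\gamma$ its norm. A prime on a vector or matrix denotes transposition, and inequalities between vectors are componentwise. For an interval $J$ of length $|J|$, $\|\cdot\|_{r,J}$ is the $L_r$-norm for *normalized* Lebesgue measure on $J$. We put
$$\omega_b(\delta)\equiv\sup\{|b(t,\tau)-b(s,\tau)|:\ 0\le\tau\le s\le t\le1,\ t-s\le\delta\}.$$
Note that $V_b$ maps uniformly integrable sets to equicontinuous sets. On such sets it therefore turns weak convergence into uniform convergence.

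## 2. Main Results

Let $n\in\mathbb N$, numbers $0<\gamma<\sigma<1/2$ and $\varepsilon>0$, and a Lipschitz kernel $b_0$ be given. Most of the work lies in the following lemma.

**Lemma 2.1.** *There is a kernel $b$ with $\|b-b_0\|_\gamma<\varepsilon$ and $\omega_b(\delta)=O(\delta^\sigma)$ that has the following property. For every $G\in\mathscr C^\sigma(T;\mathbb R^n)$ and every $A\subset T$ of positive measure there is a bounded measurable scalar function $h$, vanishing off $A$ but not a.e. zero, such that*
$$V_b(hG)(t)=0\quad\text{for all }t\in T.$$

*Proof.* We add to $b_0$ a rough term through which an input on a short interval can produce a prescribed later output, up to a small error. The error is then cancelled from an earlier interval, and so on indefinitely.

*Step 1: the kernel.* Choose $\gamma<\alpha<\sigma<\beta<1/2$ and put $\theta\equiv\alpha/\beta<1$. Choose an integer $D$ and then $p>2$ such that
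$$D(\sigma-\alpha)\ge2,\qquad D(\tfrac12-\beta)\ge2,\qquad \tfrac2p\,(1-\tfrac1D)>\theta.\tag{2.1}$$
A *cell of rank $q$* is an interval $[l4^{-q},(l+1)4^{-q})\subset T$ with $l$ an integer. A *$q$-block* is a cell of rank $\lfloor q/D\rfloor$.

Let $w$ be the piecewise affine function with values $0,2,-4,2,0$ at $0,\frac14,\frac12,\frac34,1$. Let $\tilde w$ equal $1,-1,-1,1$ on the four quarters of $T$. Both are orthogonal to affine functions, and $\int w\tilde w=1$. Transplant them affinely to a cell $P$ and extend by zero, to get $w_P$ and $\tilde w_P$. These are affine on every cell of higher rank. Hence
$$\int w_Pw_Q=\int w_P\tilde w_Q=0\quad(P\ne Q),\qquad\int w_P\tilde w_P=|P|.\tag{2.2}$$
Let $W_q$ and $\tilde W_q$ be the sums of the $w_P$ and of the $\tilde w_P$ over all cells of rank $q$.

Consider indices $\nu=(j,l,i)$ with *level* $j\ge0$, $1\le l\le4^j$ and $1\le i\le n$. With $e_i$ the $i$th unit vector, put
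$$s_\nu(t)\equiv\max(0,1-|4^jt-l|)\,e_i,\qquad a_\nu\equiv(l-1)4^{-j}.$$
Thus $s_\nu=0$ on $[0,a_\nu]$. The set $N_q$ of indices of level at most $\theta q$ has at most $2n4^{\theta q}$ elements.

A $q$-block contains at least $4^{(1-1/D)q}$ cells of rank $q$. Apply (A) to the corresponding Walsh functions on each block. By (2.1), for all $q$ from some $q^*\ge1$ on we obtain functions $\xi_{q,\nu}:T\to\{-1,1\}^n$, $\nu\in N_q$, that are constant on cells of rank $q$. On each $q$-block, with normalized measure, the coordinates of all these functions together form an orthonormal system that satisfies the inequality in (A).

Define $r_{q,\nu}\equiv W_q\xi_{q,\nu}$ on the $q$-blocks contained in $[0,a_\nu)$, and $r_{q,\nu}\equiv0$ elsewhere. Set
$$R(t,\tau)\equiv\sum_{q\ge q^*}4^{-\alpha q}\sum_{\nu\in N_q}s_\nu(t)\,r_{q,\nu}(\tau)',\qquad b\equiv b_0+R.$$
Clearly $R(t,\tau)=0$ for $t\le\tau$. At any $t$, at most $2n$ of the $s_\nu$ of a given level are nonzero. So the $q$th term of $R$ is $O(q4^{-\alpha q})$. Its Lipschitz constant is $O(4^{(\theta-\alpha)q})$ in $t$ and $O(q4^{(1-\alpha)q})$ in $\tau$. Its $\mathscr C^\gamma$-norm is therefore $O(q4^{(\gamma-\alpha)q})$, and its $\sigma$-Hölder constant in $t$ is $O(q4^{(\theta\sigma-\alpha)q})$. Both bounds are summable. Fixing $q^*$ large, we get $\|R\|_\gamma<\varepsilon$ and $\omega_b(\delta)=O(\delta^\sigma)$.

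*Step 2: two estimates.* For $z\in L_2(T;\mathbb R^n)$ and a real array $c=(c_\nu)$, put
$$d_{q,\nu}(z)\equiv\int_T r_{q,\nu}\cdot z,\qquad(\mathscr Az)_\nu\equiv\sum_{q\ge q^*:\ \nu\in N_q}4^{-\alpha q}d_{q,\nu}(z),\qquad Sc\equiv\sum_\nu c_\nu s_\nu .$$
Then $V_bz=V_{b_0}z+S\mathscr Az$. For $k\ge0$ and $\nu$ of level $j$, define
$$q_k(\nu)\equiv\max(Dk,\lceil j/\theta\rceil),\qquad [c]_k\equiv4^k\Big(\sum_\nu4^{2\alpha q_k(\nu)}c_\nu^2\Big)^{1/2}.$$
Note that $\nu\in N_q$ exactly when $q\ge q_0(\nu)$. Below, $C$ denotes constants independent of $k$, of the arrays, and of the truncation level $L$ of Step 3. Since $|c_\nu|\le4^{-\beta j}[c]_k$, we have
$$\sup_T|Sc|\le C[c]_k,\qquad[c]_{k+1}\le4^{1+\alpha D}[c]_k.\tag{2.3}$$

Let $Dk\ge q^*$ and let $J$ be a cell of rank $k$. We claim that
$$[\mathscr Az]_k\le C4^{k+\alpha Dk}\|z\|_{2,T},\tag{2.4}$$
$$[\mathscr Ax]_k\le C\|x\|_{2,J},\tag{2.5}$$
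where $z$ is arbitrary, while $x$ vanishes off $J$ and has integral zero over every cell of rank $Dk$.

The $r_{q,\nu}$ are uniformly bounded and mutually orthogonal. For different $q$, orthogonality follows from (2.2); for equal $q$ it holds on each block. By the Cauchy–Schwarz inequality,
$$4^{2\alpha q_0(\nu)}(\mathscr Az)_\nu^2\le C\sum_qd_{q,\nu}(z)^2.$$
Since $q_k(\nu)\le Dk+q_0(\nu)$, Bessel's inequality gives (2.4).

For (2.5), first take the terms with $q\ge Dk$, that is, $q\ge q_k(\nu)$. Then $J$ is a union of $q$-blocks, so the functions $1_Jr_{q,\nu}$ are still orthogonal. Hence
$$\sum_{q\ge Dk}\sum_\nu d_{q,\nu}(x)^2\le C4^{-2k}\|x\|_{2,J}^2.$$
By Cauchy–Schwarz again, these terms contribute at most $C\|x\|_{2,J}$ to $[\mathscr Ax]_k$.

Next let $q=Dk-m$ with $m\ge1$. Then $q_k(\nu)=Dk$ for $\nu\in N_q$, and $J$ lies in one $q$-block $B$, with $|B|\le4^{1-k+m/D}$. Let $\bar W_q$ be obtained by averaging $W_q$ over the cells of rank $Dk$, so that $|W_q-\bar W_q|\le C4^{-m}$. By the assumption on $x$, each $d_{q,\nu}(x)$ equals either $0$ or $\int_B\xi_{q,\nu}\cdot(W_q-\bar W_q)x$. Bessel's inequality on $B$ gives
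$$\sum_\nu d_{q,\nu}(x)^2\le C|B|\,4^{-2m-k}\|x\|_{2,J}^2 .$$
Thus this $q$ contributes at most $C4^{-(1-\alpha-1/(2D))m}\|x\|_{2,J}$. Summation over $m$ proves (2.5).

*Step 3: one correction.* If $G=0$ a.e. on $A$, the lemma holds with $h=1_A$. Otherwise choose a density point $t_0\in(0,1)$ of $A$ with $g\equiv G(t_0)\ne0$. After scaling $G$ we may assume $|g|=1$. For large $k$ let
$$J_k\equiv4^{-k}\lfloor4^kt_0\rfloor+[2\cdot4^{-k},3\cdot4^{-k}).$$
This is a cell of rank $k$ contained in $[t_0,t_0+3\cdot4^{-k}]$, and $\sup J_{k+1}\le\inf J_k$. Also $\delta_k\equiv|J_k\setminus A|/|J_k|\to0$. Let $Z_k$ be the space of arrays with $[c]_k<\infty$ and $c_\nu=0$ whenever $a_\nu<\sup J_k$.

We claim that there are $L$ and $k_0$ with the following property. For $k\ge k_0$ and $c\in Z_k$ there exist a function $h$ vanishing off $A\cap J_k$ and an array $c^+\in Z_{k+1}$ such that
$$V_b(hG)=Sc-Sc^+,\qquad|h|\le2L[c]_k,\qquad[c^+]_{k+1}\le\tfrac12[c]_k.\tag{2.6}$$

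We may assume $[c]_k=1$. Write $J=J_k$ and define
$$f\equiv\sum_{q\ge Dk}f_q,\qquad f_q\equiv4^{k+\alpha q}\,1_J\tilde W_q\sum_{\nu:\ q_k(\nu)=q}c_\nu\;g\cdot\xi_{q,\nu}.$$
Each $f_q$ is constant on cells of rank $q+1$ and has integral zero over cells of rank $q$. So the $f_q$ are martingale differences. By (A) and (B), the series converges in $L_p$ and $\|f\|_{p,J}\le C$.

The functions $g\cdot\xi_{q,\nu}$ are orthonormal on each $q$-block. Moreover, if $c_\nu\ne0$ and $q=q_k(\nu)$, then $r_{q,\nu}=W_q\xi_{q,\nu}$ on all of $J$. Together with (2.2), this shows that $d_{q,\nu}(fg)$ equals $4^{\alpha q}c_\nu$ if $q=q_k(\nu)$, and $0$ otherwise. Consequently
$$\mathscr A(fg)=c.\tag{2.7}$$

We now make $f$ bounded and confine it to $A$. Let $\hat f\equiv f1_{A\cap\{|f|\le L\}}$. For each cell $P$ of rank $Dk$ with $|A\cap P|>0$, define $h$ on $A\cap P$ as $\hat f$ minus its average over $A\cap P$. Put $h\equiv0$ elsewhere. Then $|h|\le2L$, $\|h\|_{p,J}\le C$, and $\int_Ph=0$ for every cell $P$ of rank $Dk$. As $\int_Pf=0$ too,
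$$\|h-\hat f\|_{1,J}\le\|\hat f-f\|_{1,J}\le C(\delta_k+1/L)^{1/2}.$$
Interpolation between $L_1$ and $L_p$ gives $\|h-f\|_{2,J}\le C(\delta_k+1/L)^\eta$ for some $\eta=\eta(p)>0$.

Let $\bar G$ be obtained by averaging $G$ over the cells of rank $Dk$, and write
$$hG=fg+x+z,\qquad x\equiv h\bar G-fg,\qquad z\equiv h(G-\bar G).$$
Then $|z|\le CL4^{-\sigma Dk}$, and (2.5) applies to $x=(h-f)g+h(\bar G-g)$. From (2.5), (2.4) and (2.1) we get
$$[\mathscr Ax]_k\le C(\delta_k+1/L)^\eta+CL4^{-\sigma k},\qquad[\mathscr Az]_k\le CL4^{-k}.\tag{2.8}$$
Both arrays belong to $Z_{k+1}$, because $r_{q,\nu}$ vanishes on $J$ unless $a_\nu>\inf J$.

It remains to expand $\psi\equiv V_{b_0}(hG)=V_{b_0}z+V_{b_0}(h\bar G)$. The first summand has Lipschitz constant at most $CL4^{-\sigma Dk}$ and is bounded by $CL4^{-\sigma Dk-k}$. The second has Lipschitz constant at most $CL$. It is bounded by $CL4^{-Dk}$, since $b_0$ is Lipschitz and $h\bar G$ has integral zero over cells of rank $Dk$.

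Let $\psi_j$ be the piecewise affine interpolant of $\psi$ on the grid of mesh $4^{-j}$, so that
$$\psi=\psi_k+\sum_{j>k}(\psi_j-\psi_{j-1}).$$
Every term vanishes on $[0,\inf J]$. The term with index $j\ge k$ is therefore a combination of the $s_\nu$ of level $j$ with $a_\nu\ge\inf J$, the coefficients being its nodal values. So $\psi=S\hat c$, where, with $m_j\equiv\max(j,Dk)$,
$$|\hat c_\nu|\le CL\,(4^{-\sigma Dk-j}+4^{-m_j}).$$
There are $n4^j$ indices of level $j$, and $\alpha q_k(\nu)\le1+\min(\alpha Dk+\beta j,\ \beta m_j)$. Using $\beta<1/2$ and (2.1), we find
$$\begin{aligned}[\hat c]_k&\le CL4^k\sum_j4^{j/2}\big(4^{-(\sigma-\alpha)Dk-(1-\beta)j}+4^{-(1-\beta)m_j}\big)\\&\le CL4^k\big(4^{-(\sigma-\alpha)Dk}+4^{-(1/2-\beta)Dk}\big)\le CL4^{-k}.\end{aligned}\tag{2.9}$$

Put $c^+\equiv-(\mathscr Ax+\mathscr Az+\hat c)\in Z_{k+1}$. The identity in (2.6) follows from (2.7). By (2.3), (2.8) and (2.9),
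$$[c^+]_{k+1}\le C(\delta_k+1/L)^\eta+CL4^{-\sigma k}.$$
Choosing first $L$ and then $k_0$ large proves the claim. We also arrange that $\sup J_{k_0}<1$.

*Step 4: conclusion.* Fix $\nu$ with $a_\nu\ge\sup J_{k_0}$. The array with a single entry $1$, at $\nu$, belongs to $Z_k$ for every $k\ge k_0$. Start from it and apply (2.6) successively on $J_k,J_{k+1},\dots$. The resulting functions have disjoint supports, and their sum $h_k$ is bounded and vanishes off $A\cap[t_0,\sup J_k]$. The identities in (2.6) telescope, so (2.3) gives $V_b(h_kG)=s_\nu$.

Since $s_\nu\ne0$ and the supports of the $h_k$ shrink to $t_0$, the $h_k$ are not all equal a.e. The difference of two distinct ones is the required function. Q.E.D.

We can now prove a Fatou lemma for entire trajectories. The functions $\bar f_k$ represent the singular components, and their number $\bar n$ is arbitrary.

**Theorem 2.2.** *Let $b$ be as in Lemma 2.1. Suppose $\{f_k\}\subset\mathscr L_1(T;\mathbb R^n)$ and $\{\bar f_k\}\subset\mathscr L_1(T;\mathbb R^{\bar n})$ are such that $\{f_k\}$ and $\{\bar f_k^-\}$ are uniformly integrable and $\lim_k\int_T\bar f_k$ exists in $\mathbb R^{\bar n}$. If $n\ge2$, suppose also that for some countable $\mathscr G\subset\mathscr C^\sigma(T;\mathbb R^n)$,*
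$$\text{all limit points of }\{f_k(t)\}\text{ lie in }\{G(t):G\in\mathscr G\}\quad\text{a.e. in }T.\tag{2.10}$$
*Then there are integrable $f_*,\bar f_*$ and a subsequence $\{k'\}$ such that*
$$(f_*(t),\bar f_*(t))\text{ is a limit point of }\{(f_k(t),\bar f_k(t))\}\quad\text{a.e. in }T,$$
$$V_bf_{k'}\to V_bf_*\ \text{ uniformly on }T,\qquad\int_T\bar f_*\le\lim_k\int_T\bar f_k.$$

*Proof.* The sequence $\phi_k\equiv(f_k,\bar f_k)$ is bounded in $\mathscr L_1$. Take the subsequence and the measures $\kappa_t$ from (C). The choice $\ell=|x|$ shows that $\int|x|\,\kappa_t(dx)$ is integrable. Let $(f(t),\bar f(t))$ be the barycenter of $\kappa_t$. Choosing $\ell$ linear in $x$, we see that $f_{k'}\to f$ weakly and $\int\bar f\le\lim_k\int\bar f_k$. In particular $V_bf_{k'}\to V_bf$ uniformly.

In finite dimensions, the barycenter of a probability measure lies in the convex hull of any set that carries it. Apply this to the image of $\kappa_t$ under $x\mapsto(x,|x|)$. Carathéodory's theorem and (D) give finitely many measurable functions $\lambda_i\ge0$ with sum $1$, and measurable functions $\phi^i=(f^i,\bar f^i)$, such that a.e. each $\phi^i(t)$ is a limit point of $\{\phi_k(t)\}$ and
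$$\sum_i\lambda_i\phi^i=(f,\bar f),\qquad\sum_i\lambda_i(t)|\phi^i(t)|=\int|x|\,\kappa_t(dx).$$

Up to a null set, partition $T$ into countably many measurable sets $E$ on each of which all $\phi^i$ are bounded. If $n\ge2$, we also require that on $E$ each $f^i$ agree with a single member of $\mathscr G$. Fix such an $E$. Consider the measurable maps $(\mu_i)$ from $E$ into the unit simplex for which
$$V_b\Big(1_E\sum_i(\mu_i-\lambda_i)f^i\Big)=0,\qquad\int_E\sum_i(\mu_i-\lambda_i)\,(\bar f^i,|\phi^i|)=0.\tag{2.11}$$
They form a nonempty, convex, weak-star compact set. Let $(\mu_i)$ be an extreme point.

Suppose it is not $\{0,1\}$-valued a.e. Then for some $i\ne j$, both $\mu_i$ and $\mu_j$ are bounded away from zero on a set $A\subset E$ of positive measure. Every non-null subset of $A$ supports a nonzero bounded $h$ with $V_b(h(f^i-f^j))=0$. For $n\ge2$ this is Lemma 2.1. For $n=1$, pass to a non-null subset on which $f^i-f^j$ either vanishes or is bounded away from zero. The first case is trivial. In the second, apply the lemma with $G=1$ and divide by $f^i-f^j$.

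Take $\bar n+2$ such functions with disjoint supports. Some nontrivial linear combination $h$ of them also satisfies
$$\int h\,(\bar f^i-\bar f^j,\ |\phi^i|-|\phi^j|)=0.$$
After scaling $h$ down, we can replace $(\mu_i,\mu_j)$ by $(\mu_i\pm h,\mu_j\mp h)$ without leaving our convex set. This contradicts extremality.

So the $\mu_i$ are $\{0,1\}$-valued, and we define $(f_*,\bar f_*)\equiv\sum_i\mu_i\phi^i$ on each $E$. This function has the limit point property. The last coordinate in (2.11) shows that it is integrable over $T$. Summing (2.11) over the sets $E$ gives $V_bf_*=V_bf$ and $\int\bar f_*=\int\bar f$. Q.E.D.

Because the whole trajectory is preserved, the control system need no longer be linear. Let $U$ be a compact metric space, $v\in\mathbb R^n$ and $M\in\mathbb R^{\bar n}$. Let $F:T\times\mathbb R^n\times U\to\mathbb R^n$ be measurable in $t$ and continuous in $(y,u)$, with $|F(t,y,u)|\le K(1+|y|)$ for a constant $K$. Let $\bar F:T\times\mathbb R^n\times U\to[0,+\infty]^{\bar n}$ be jointly measurable and lower semicontinuous in $(y,u)$. Denote by $\Pi$ the set of pairs $(y,u)$, with $y$ continuous and $u:T\to U$ measurable, such that
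$$y(t)=b(t,0)v+\int_0^tb(t,\tau)F(\tau,y(\tau),u(\tau))\,d\tau,\qquad\bar y\equiv\int_T\bar F(\tau,y(\tau),u(\tau))\,d\tau\le M.$$
Finally, let $\Psi:\mathscr C(T;\mathbb R^n)\times\mathbb R^{\bar n}\to(-\infty,+\infty]$ be lower semicontinuous and nondecreasing in its last variable. The value $+\infty$ accommodates any closed constraint on the trajectory.

**Corollary 2.3.** *Let $b$ be as in Lemma 2.1 and let $\Pi\neq\emptyset$. If $n\ge2$, suppose that $U$ is finite and each $F(\cdot,\cdot,u)$ is locally Lipschitz. Then $\Psi(y,\bar y)$ attains its infimum over $\Pi$.*

*Proof.* Let $\{(y_k,u_k)\}$ be a minimizing sequence, and put $f_k\equiv F(\cdot,y_k,u_k)$ and $\bar f_k\equiv\bar F(\cdot,y_k,u_k)$. By Gronwall's inequality, $y_k$ and $f_k$ are uniformly bounded. Since $\omega_b(\delta)=O(\delta^\sigma)$, the $y_k$ are bounded in $\mathscr C^\sigma$. We may thus assume that $y_k\to y\in\mathscr C^\sigma$ uniformly and that $\bar y_k$ converges.

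If $n\ge2$, condition (2.10) holds with $\mathscr G=\{F(\cdot,y(\cdot),u):u\in U\}$. Take $f_*,\bar f_*$ from Theorem 2.2. By compactness of $U$, for a.e. $t$ some $u\in U$ satisfies
$$f_*(t)=F(t,y(t),u),\qquad\bar f_*(t)\ge\bar F(t,y(t),u).$$
By (D) we can choose $u=u_*(t)$ measurably. Then $(y,u_*)\in\Pi$, and its singular components are at most $\lim_k\bar y_k$. The properties of $\Psi$ finish the proof. Q.E.D.

In particular, (1.1) has a solution for suitable kernels with $|b-1|<\varepsilon$ on $\Delta$. We next show that the exponent $1/2$ cannot be raised.

**Theorem 2.4.** *Let $b$ be any kernel with*
$$\liminf_{\delta\downarrow0}\ \omega_b(\delta)/\sqrt\delta=0.\tag{2.12}$$
*Let $\Gamma$ be a measurable, integrably bounded multifunction with nonempty compact values in $\mathbb R^n$. Then $V_b(\operatorname{Sel}\Gamma)$ is closed in $\mathscr C(T;\mathbb R^n)$ if and only if $\Gamma(t)$ is convex a.e.*

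*Proof.* By (D), the closure of $V_b(\operatorname{Sel}\Gamma)$ is $V_b(\operatorname{Sel}\operatorname{co}\Gamma)$. This proves sufficiency.

For necessity, suppose that $\Gamma(t)$ is nonconvex on a set of positive measure. By (D) there is $f_0\in\operatorname{Sel}\operatorname{co}\Gamma$ with $f_0(t)\notin\Gamma(t)$ on that set. We shall change $f_0$ on a set of arbitrarily small measure so that the new function $f$ is the *only* element of $\operatorname{Sel}\operatorname{co}\Gamma$ with trajectory $V_bf$. Then $V_bf\notin V_b(\operatorname{Sel}\Gamma)$, as required. Let $m\ge1$ be an integrable bound for $\Gamma$, and put $\bar m\equiv\int_Tm$.

Let $\varphi:T\to\mathbb R^n$ be a dyadic step function with $|\varphi|\le1$, and let $0<\eta<1$. By (2.12) and the monotonicity of $\omega_b$, there is a power $N$ of $2$ such that
$$\omega_b(1/N)\sqrt{N/\eta}\le\eta$$
and $\varphi$ has a constant value $\varphi_P$ on each dyadic interval $P$ of length $1/N$. For $P=[s,t)$ put $d_P\equiv1_PI-b(t,\cdot)+b(s,\cdot)$. Since $b(\tau,\tau)=I$, we have $|d_P|\le\omega_b(1/N)$ a.e. Moreover $\int_Ph=\int_Td_Ph$ whenever $V_bh=0$.

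Let $\chi_P$ be independent $\{0,1\}$-valued random variables with mean $\eta$. Let $B$ be the union of the $P$ with $\chi_P=1$, and put
$$\Phi(\tau)\equiv\sum_P(1-\chi_P/\eta)\,d_P(\tau)'\varphi_P .$$
The expectation of $|\Phi(\tau)|^2$ is at most $N\omega_b(1/N)^2/\eta\le\eta^2$. Hence some realization has $\int_Tm|\Phi|+\int_Bm\le2\eta\bar m$. For this realization, and for all $h$ with $|h|\le2m$ and $V_bh=0$,
$$\int_Bm\le2\eta\bar m,\qquad\int_T\varphi\cdot h-\frac1\eta\int_B\varphi\cdot h=\int_T\Phi\cdot h\le4\eta\bar m.\tag{2.13}$$

Let $\{\varphi_r\}$ list all such step functions with rational values, each infinitely often. Take $\eta_1\le1/2$ and $\eta_{r+1}\equiv\eta_r^2$, and choose $B_r$ as in (2.13) for $(\varphi_r,\eta_r)$. On $B_r\setminus\bigcup_{s>r}B_s$, let $f(t)$ be a measurably chosen maximizer of $x\mapsto\varphi_r(t)\cdot x$ over $\Gamma(t)$. Elsewhere put $f\equiv f_0$. The change affects a set of measure at most $4\eta_1\bar m$.

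Suppose $f+h\in\operatorname{Sel}\operatorname{co}\Gamma$ and $V_bh=0$. Then $|h|\le2m$, and $\varphi_r\cdot h\le0$ a.e. on $B_r\setminus\bigcup_{s>r}B_s$. Since $\sum_{s>r}\eta_s\le2\eta_r^2$, (2.13) yields
$$\int_T\varphi_r\cdot h\le4\eta_r\bar m+\frac1{\eta_r}\sum_{s>r}\int_{B_s}2m\le12\eta_r\bar m.$$
Thus $\int\varphi\cdot h\le0$ for every $\varphi$ in the list, and so $h=0$ a.e. Q.E.D.

*Remark 2.5.* Under (2.12), the conclusion of Theorem 2.2 therefore fails even for $f_k$ with values in $\{e_1,-e_1\}$. This cannot be deduced from injectivity of $V_b$, which may fail at every Hölder order below $1$. For an example, let $n=1$, let $D\ge2$ be an integer, and for $k\ge1$ put $P_k\equiv[4^{-k},2\cdot4^{-k})$, $h_k\equiv1_{P_k}\tilde W_{Dk}$ and $H_k(t)\equiv\int_0^th_k$. Define
$$b(t,\tau)\equiv1-\sum_{k\ge1}4^{k+1}H_k(t)\,1_{P_{k+1}}(\tau)\,W_{D(k+1)}(\tau).$$
The $k$th term is $O(4^{k-Dk})$ and has Lipschitz constant $O(4^k)$. So $b$ is a kernel of every Hölder order below $1-1/D$. By (2.2), $V_b(\sum_kh_k)=0$.

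Finally, we show that some hypothesis like (2.10) is indispensable for $n\ge2$, whatever the kernel.

**Theorem 2.6.** *Let $n\ge2$ and let $b$ be any kernel. There is a continuous $G:T\to\mathbb R^n$ such that the trajectories $V_b(uG)$, with $u:T\to\{-1,1\}$ measurable, do not form a closed set. If $b\in\mathscr C^\gamma(\Delta)$ and $0<\rho<\gamma<1$, then $G$ can be taken in $\mathscr C^\rho$.*

*Proof.* Let $X$ be $\mathscr C(T)$ in the first case, and the closure of $\mathscr C^\gamma(T)$ in $\mathscr C^\rho(T)$ in the second. For $g\in X$ put $G_g\equiv(1,g,0,\dots,0)'$. For a polynomial $\varphi$ with rational coefficients and $r\in\mathbb N$, let $X_{\varphi,r}$ be the set of $g\in X$ for which some measurable $h$ satisfies
$$|h|\le1,\qquad V_b(hG_g)=0,\qquad\int_T\varphi h\ge1/r.$$
This set is closed, by weak-star compactness. We show that it has empty interior.

Take $g\in X$, with $g\in\mathscr C^\gamma$ in the second case, and put $\zeta\equiv(-g,1,0,\dots,0)'$. For $M>0$ define
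$$\pi_M(\tau)\equiv\int_0^\infty e^{-s}\,b(t_s,\tau)'\zeta(t_s)\,ds,\qquad t_s\equiv\min(\tau+s/M,1).$$
As $M\to\infty$, $\pi_M\to\zeta$ uniformly. In the second case $\pi_M$ also stays bounded in $\mathscr C^\gamma$. Let $\mu_M$ be the measure $Me^{-Mt}dt$ on $T$ plus an atom of mass $e^{-M}$ at $1$. By Fubini's theorem,
$$\int_Te^{-M\tau}\pi_M(\tau)\cdot z(\tau)\,d\tau=\int_T\zeta\cdot V_bz\;d\mu_M\qquad(z\in\mathscr L_1(T;\mathbb R^n)).\tag{2.14}$$
For large $M$ put
$$g_M(\tau)\equiv\frac{e^{M(\tau-2)}\varphi(\tau)-\pi_M^1(\tau)}{\pi_M^2(\tau)},$$
where the superscripts denote coordinates. Then $g_M\to g$ uniformly, and in the second case $g_M$ is bounded in $\mathscr C^\gamma$. Hence $g_M\to g$ in $X$. On the other hand,
$$e^{-M\tau}\pi_M(\tau)\cdot G_{g_M}(\tau)=e^{-2M}\varphi(\tau).$$
So by (2.14), $V_b(hG_{g_M})=0$ forces $\int\varphi h=0$. Thus $g_M\notin X_{\varphi,r}$, and $X_{\varphi,r}$ has empty interior.

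By Baire's theorem, some $g\in X$ lies in none of the sets $X_{\varphi,r}$. For $G=G_g$, the only bounded solution of $V_b(hG)=0$ is $h=0$. Therefore $0$ is not one of the trajectories, although by (D) it lies in their closure. Q.E.D.

Let us compare these results with earlier ones. The main theorem of [1] allows every kernel and a variable time interval, and it recovers end points. Theorem 2.2 needs a special kernel and, for $n\ge2$, condition (2.10), but it recovers the trajectory at all times. Later existence results without convexity, such as those of Cellina and Colombo [8], Raymond [15], Balder [2] and Bressan and Piccoli [5], admit nonlinear dependence on the state under conditions of concavity type. Corollary 2.3 has no such condition on the dynamics, the cost or the state constraints. Exact Fatou lemmas for general Banach space valued functions require a saturated measure space (Khan and Sagara [10]), so they do not apply on the Lebesgue interval.

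Several ideas in the proofs are borrowed. The extreme point argument in Theorem 2.2 is that of Lindenstrauss [13]. Its connection with null functions supported in arbitrary sets is due to Kingman and Robertson [11] and Knowles [12]. The device of truncating a function and correcting the error repeatedly is familiar from de Leeuw, Kahane and Katznelson [9]. What appears to be new is that a causal operator with $b(t,t)=I$ can have this supply of null functions, together with the limits on regularity and dimension in Theorems 2.4 and 2.6.

## 3. Epilogue

Lipschitz kernels are uniformly dense among all kernels. Hence the kernels of Theorem 2.2, for which convexity can be dropped, and those of Theorem 2.4, for which it is necessary, are both uniformly dense. Informally, the dividing exponent comes from one count. A trajectory observed at $N$ equally spaced times has $N$ increments, each of which receives a memory term of size $\omega_b(1/N)$. The Euclidean size of these terms together is $\sqrt N\,\omega_b(1/N)$.

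Two cases remain undecided. We do not know whether the conclusion of Theorem 2.2 can hold for a kernel in $\mathscr C^{1/2}(\Delta)$; by Theorem 2.4 such a kernel would have $\omega_b(\delta)$ comparable to $\sqrt\delta$. Nor do we know whether, for $n\ge2$, one may take $\sigma=\gamma$, the case between Theorems 2.2 and 2.6.
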